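\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}

\title{Stochastic gradient descent trains operator networks to the optimal low-rank error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A DeepONet with $m$ trunk functions cannot be more accurate than the best rank-$m$ approximation of the target operator. We prove that stochastic gradient descent (SGD) comes arbitrarily close to this bound on unseen inputs, for every fixed $m$, once the hidden layers are wide. For supervised learning with noisy labels, SGD with weight decay and a small fixed offset in the trunk suffices. We also treat general smooth and strongly convex objectives, including physics-informed training with input-dependent coefficients. If the objective has condition number $\kappa$, then SGD with an added balancing penalty and injected noise does as well as every operator of rank at most $m/(2\kappa-1)^2$. No spectral gap or least Gram eigenvalue enters these results. Under a power-law regularity assumption of any order, the width, the number of samples and the number of steps are polynomial. We verify this assumption for a parametric Darcy problem. That problem is therefore learned without solution data, with a latent dimension of optimal order, in a number of steps independent of the number of parameters.
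\end{abstract}

\maketitle

\section{Introduction}

Many tasks in scientific computing require one partial differential equation (PDE) to be solved for a large number of coefficients, sources or initial data. Neural solvers such as PINNs \cite{pinn} and the Deep Ritz method \cite{ritz} treat one instance at a time, whereas operator learning approximates the whole solution map $G^*$. The operator networks of Chen and Chen \cite{chen} and their deep version, DeepONet \cite{don}, have the form
\begin{equation}\label{eq:don}
G_\theta(u)(y)=\sum_{k=1}^m\beta_k(u)\tau_k(y),
\end{equation}
with a branch net $\beta$ and a trunk net $\tau$. We call $m$ the latent dimension. The two nets are trained together, either on solution samples or on the equation itself \cite{pidon}.

Approximation theory describes what \eqref{eq:don} can achieve. If $s_1\ge s_2\ge\cdots$ are the singular values of $G^*$, viewed as a function of $(u,y)$, then the mean squared error is at least $\sum_{k>m}s_k^2$. This spectral lower bound is central to the analysis of Lanthaler, Mishra and Karniadakis \cite{lmk}. To attain it, the trunk must span an optimal proper orthogonal decomposition (POD) space. In practice this space is often computed in a separate step \cite{poddon,leeshin}, and Heinlein and Taraz \cite{ht} measure experimentally how far joint training falls short of the bound.

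Less is known about optimization. Xu, Li and Huang \cite{xlh} used the neural tangent kernel (NTK) to show that gradient descent fits a shallow operator network to $n_1$ inputs observed at $n_2$ points. They need $m$ of order $(n_1n_2)^4$, times inverse powers of least Gram eigenvalues, and they list the extension to DeepONets as future work. Cisneros-Velarde, Shrimali and Banerjee \cite{csb} prove a decrease of the training loss for deep operator networks under conditions on the iterates. Test error bounds for gradient training are known for two-layer neural operators \cite{nm} and for networks with a prescribed encoder and decoder \cite{syz}. In both cases the wide limit is a convex problem and no output basis is learned. To our knowledge, no earlier work shows that training a DeepONet brings its test error to the spectral bound.

The usual NTK argument cannot show this. On an $n_1\times n_2$ grid the predictions form a product $PQ^\top$ with $m$ columns in each factor. The derivatives of this product miss a subspace of dimension at least $(n_1-m)(n_2-m)$. So for $m<\min(n_1,n_2)$ the Gram matrix is singular at every width, and the problem stays nonconvex in the wide limit.

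In this paper we prove three results about this regime.
\begin{itemize}
\item For a convex objective with condition number $\kappa$, a regularized form of SGD competes with every operator of rank at most $m/(2\kappa-1)^2$ (Theorem \ref{thm:general}).
\item For least squares with noisy labels, SGD with weight decay reaches the test error $\sum_{k>m}s_k^2+\epsilon$ (Theorem \ref{thm:plain}).
\item For a parametric Darcy problem, physics-informed training attains the POD error rate in polynomial time (Theorem \ref{thm:darcy}).
\end{itemize}

We build on ideas from low-rank optimization, which go back to Baldi and Hornik \cite{bh}; see \cite{yedu,nrt} for convergence results on matrix factorization and linear networks. The balancing penalty is taken from \cite{tu,gjz}. Zhang \cite{zhang} showed that enlarging the rank by a factor of order $\kappa^2$ removes spurious local minima when the convex problem has a low-rank solution. Our comparison with arbitrary low-rank operators uses an inequality of the kind that Liu and Barber \cite{lb} developed for hard thresholding. Escape from saddle points by noise in an unstable direction is studied in \cite{ghjy,dklh}, and our treatment of the hidden layers follows Daniely \cite{daniely}. The additional difficulty here is that both factors are seen through compact kernel operators, so the two factors can have very different sizes and no curvature bound in function space transfers to the parameters. In Theorem \ref{thm:plain} the noise is degenerate as well.

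\subsection{Notations}
We write $\|\cdot\|$ for Euclidean, Hilbert space and Hilbert--Schmidt norms, $\|\cdot\|_{\op}$ for the operator norm, and $A^\top$ for the adjoint. For an orthogonal projection $\Pi$ we put $\Pi^\perp=I-\Pi$. The singular values of $M$ are $s_1(M)\ge s_2(M)\ge\cdots$. Positive constants $C,c$ may change from line to line. They depend only on the depth, the activations and the quantities $d,\cD,\Lambda,\kappa$ below, and never on $m$, $p$, $q$ or $\mu$.

\section{Preliminaries}

An input function is represented by a vector $u\in\R^q$ of sensor values or expansion coefficients. Let $\mu$ and $\nu$ be probability measures on the closed unit balls of $\R^q$ and $\R^d$. A network with $L$ hidden layers of width $p$ computes the features
\[
h^1=\sigma(\tilde W^1x+b^1),\qquad h^l=\sigma(p^{-1/2}\tilde W^lh^{l-1}+b^l),\qquad \phi(x)=p^{-1/2}h^L .
\]
Given two such networks $\phi_1,\phi_2$, we set
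\[
\beta(u)=U^\top\phi_1(u),\qquad \tau(y)=V^\top\phi_2(y),\qquad W=\begin{pmatrix}U\\V\end{pmatrix}\in\R^{2p\times m}.
\]
The hidden weights and biases are initialized independently from $\mathcal N(0,1)$, and $W$ is initialized at zero. All parameters $\theta$ are trained.

To include physics-informed losses, fix a linear differential operator $\cD$ of order at most two, with bounded measurable coefficients and values in $\R^J$. We identify a function $v(y)$ with $\cD v$, and let $\cV$ be the closure of the smooth functions in the norm $\|\cD v\|_{L^2(\nu)}$. For example, $\cD v=v$ gives $L^2(\nu)$ and $\cD v=(v,\nabla v)$ gives $H^1$.

The branch may have any depth and any Lipschitz non-polynomial activation, such as ReLU or $\tanh$; at a kink, backpropagation uses any value bounded by the Lipschitz constant. The same holds for the trunk when $\cD v=v$. For other $\cD$ the trunk has one hidden layer with activation $\sigma_3=\mathrm{ReLU}^3$, the choice made in \cite{xlh}.

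We regard an operator $M\in\cM:=L^2(\mu;\cV)$ as a Hilbert--Schmidt map from $\cV$ to $L^2(\mu)$. Its rank is the dimension of the smallest subspace that contains $M(u)$ for almost every $u$. The training objective is
\[
\Phi(M)=\E\,\ell\big(\xi,\cD M(u)(y)\big),
\]
where the sample $\xi$ consists of $(u,y)$ and possibly a label.

\begin{condition}\label{cond:convex}
The law of $(u,y)$ has density at most $\Lambda$ with respect to $\mu\otimes\nu$. The function $\ell(\xi,\cdot)$ is $C^3$. Its value and gradient at $0$, and its second and third derivatives everywhere, are bounded by $\Lambda$. Finally,
\[
\|E\|^2\le\nabla^2\Phi(M)[E,E]\le\kappa\|E\|^2\qquad\text{for all }M,E\in\cM .
\]
\end{condition}

We assume Condition \ref{cond:convex} throughout. Let $G^*$ be the minimizer of $\Phi$, and put $s_k=s_k(G^*)$ and $\cE=\Phi-\Phi(G^*)$. Then $\|G^*\|\le C$ and
\begin{equation}\label{eq:equiv}
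\tfrac12\|M-G^*\|^2\le\cE(M)\le\tfrac\kappa2\|M-G^*\|^2 .
\end{equation}
By the Eckart--Young theorem, every network of the form \eqref{eq:don} satisfies
\begin{equation}\label{eq:lower}
\|G_\theta-G^*\|^2\ge\sum_{k>m}s_k^2 .
\end{equation}

The initial features define maps $A_1:\R^p\to L^2(\mu)$ and $A_2:\R^p\to\cV$ by $A_iw=w^\top\phi_i$. Put $K_i=A_iA_i^\top$. Their wide limits $\Sigma_i$ are as follows. Let $\Sigma^0(x,x')=x^\top x'$ and $\Sigma^l(x,x')=\E\,\sigma(g(x))\sigma(g(x'))$, where $g$ is a centered Gaussian process with covariance $\Sigma^{l-1}+1$. Then $\Sigma_i$ is the integral operator with kernel $\Sigma^L$. For the $\sigma_3$ trunk, $\Sigma_2=\E\,vv^\top$, where $v=\sigma_3(w^\top\cdot+b)\in\cV$ and $(w,b)$ is standard Gaussian. We measure regularity by
\[
\cR_M(t)=t\,\|(\Sigma_1+t)^{-1/2}M\|^2+t\,\|M(\Sigma_2+t)^{-1/2}\|^2,\qquad t>0 .
\]
This is the sum of the regularized approximation errors of $M$ in the two variables. A bound $\cR_M(t)\le Bt^\omega$ with $\omega\in(0,1]$ is a standard source condition. Truncating the singular value decomposition of $M$ does not increase $\cR_M$.

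\begin{lemma}\label{lem:features}
For every $M\in\cM$, $\cR_M(t)\to0$ as $t\to0$. If $p\ge\max(q,d)$ and $\lambda\in(0,1)$, then the following hold with probability at least $1-C\lambda^{-2}p^{-c}$.
\begin{enumerate}
\item[(i)] $\|K_i-\Sigma_i\|_{\op}\le\lambda$ for $i=1,2$.
\item[(ii)] For all $u,y$ in the unit balls and all hidden parameters within distance $1$ of their initial values, $\phi_1(u)$ and $\cD\phi_2(y)$ have norm at most $C$. They are $Cp^{-1/3}$-Lipschitz in the hidden parameters, and their backpropagated derivatives have operator norm at most $Cp^{-1/3}$.
\end{enumerate}
\end{lemma}

From now on $\lambda\in(0,1/2)$ is the weight decay, and all lemmas about the network are stated on the event of Lemma \ref{lem:features}.

\section{Convex Objective Analysis}\label{sec:general}

In this section we treat a general objective. At each step we draw a fresh sample $\xi$, two unlabeled pairs $(u',y'),(u'',y'')\sim\mu\otimes\nu$, and arrays $\zeta\in\{\pm1\}^m$ and $\zeta'\in\{\pm1\}^{m\times J}$ of uniform signs, all independent. Let $D(u,y)=\beta(u)\beta(u)^\top-\cD\tau(y)\cD\tau(y)^\top\in\R^{m\times m}$. We take a gradient step of size $\eta$, in all parameters, on
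\begin{equation}\label{eq:alg1}
\begin{aligned}
&\ell\big(\xi,\cD G_\theta(u)(y)\big)+\tfrac\lambda2\|W\|^2+\tfrac18\langle D(u',y'),D(u'',y'')\rangle\\
&\qquad+\langle\zeta,\beta(u')\rangle+\langle\zeta',\cD\tau(y')\rangle .
\end{aligned}
\end{equation}
The third term keeps the two nets at the same scale. The last two terms have mean zero and supply noise.

Freeze the hidden layers, and put $P=A_1U$ and $Q=A_2V$. Up to a constant, the mean of \eqref{eq:alg1} is then
\begin{equation}\label{eq:f}
f(W)=\cE(PQ^\top)+\tfrac18\|P^\top P-Q^\top Q\|^2+\tfrac\lambda2\|W\|^2 .
\end{equation}
This formula makes sense for any number of columns. Let $f_r$ be its minimum over $\R^{2p\times r}$.

We first isolate the property that drives convergence. It concerns a random function $\hat f$ on a Euclidean space, its mean $f$, and two numbers $H\ge2$ and $f^\circ$.

\begin{condition}\label{cond:saddle}
If $f^\circ<f(x)\le f(0)+1$ and $\|\nabla f(x)\|\le1/H$, then $\nabla^2f(x)$ has a unit eigenvector $v$ with eigenvalue at most $-1/H$ and $\Var\langle v,\nabla\hat f(x)\rangle\ge1/H$.
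\end{condition}

The condition remains true if $H$ is increased.

\begin{lemma}\label{lem:sgd}
Suppose that Condition \ref{cond:saddle} holds, $f\ge0$, $f(0)\le H$, and the first three derivatives of $\hat f$ have operator norm at most $H$ everywhere. Let $\hat f_0,\hat f_1,\dots$ be independent copies of $\hat f$, and let
\[
x_0=0,\qquad x_{t+1}=x_t-\eta\big(\nabla\hat f_t(x_t)+e_t\big),
\]
where $\|e_t\|\le\eta$ and $e_t$ is determined by the samples up to step $t$. There is an absolute constant $C_0$ such that, if $\epsilon,\delta\in(0,1)$, $\eta\le(\epsilon\delta/H)^{C_0}$ and $T=\lceil\eta^{-7/4}\rceil$, then with probability at least $1-\delta$,
\[
\max_{t\le T}f(x_t)\le f(0)+\epsilon\qquad\text{and}\qquad f(x_T)\le f^\circ+\epsilon .
\]
\end{lemma}

The next two lemmas bound \eqref{eq:f} at its approximate second-order stationary points.

\begin{lemma}\label{lem:landscape}
Let $m\ge(2\kappa-1)^2r$ and $\gamma\in(0,1)$. If $f(W)\le f(0)+1$, $\|\nabla f(W)\|\le\gamma$ and $\nabla^2f(W)\succeq-\gamma I$, then $f(W)\le f_r+C\lambda^{-2}\sqrt\gamma$.
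\end{lemma}

\begin{lemma}\label{lem:compare}
If $M\in\cM$ has rank at most $r$, then $f_r\le\cE(M)+C\big(r\cR_M(\lambda)\big)^{1/4}$.
\end{lemma}

We can now state the first main result.

\begin{theorem}\label{thm:general}
Let $r\ge1$ be an integer, let $m\ge(2\kappa-1)^2r$, and let $\lambda,\epsilon,\delta\in(0,1/2)$. There is a constant $C$ such that, if
\[
\eta\le(\lambda\epsilon\delta/m)^C,\qquad T=\lceil\eta^{-7/4}\rceil,\qquad p\ge\max(q,\eta^{-C}),
\]
then with probability at least $1-\delta$, $T$ steps of SGD on \eqref{eq:alg1} give
\[
\cE(G_{\theta_T})\le\inf_{\rank M\le r}\Big\{\cE(M)+C\big(r\cR_M(\lambda)\big)^{1/4}\Big\}+\epsilon .
\]
\end{theorem}

\noindent\textbf{Proof Sketch:} By Lemma \ref{lem:landscape}, a nearly stationary point whose value is well above $f_r$ has a direction of negative curvature. Such a direction must change the outputs of the nets, so the injected noise excites it. This gives Condition \ref{cond:saddle}. The motion of the hidden layers is absorbed into the errors $e_t$ of Lemma \ref{lem:sgd}, and Lemma \ref{lem:compare} bounds $f_r$. Full proofs are in the appendix.

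\begin{remark}
By Lemma \ref{lem:features}, the infimum tends to $\inf_{\rank M\le r}\cE(M)$ as $\lambda\to0$, with no regularity assumption. If a competitor satisfies $\cR_M(t)\le Bt^\omega$ with $B\ge1$, then its value is matched up to $2\epsilon$ with $T$ and $p/q$ at most $(mB/\epsilon\delta)^{C/\omega}$. Only the competitor needs to be regular.
\end{remark}

\begin{remark}
For $\kappa=1$ we may take $r=m$. For least squares in which the law of the query point depends on the input, $\kappa$ is the ratio of the upper and lower bounds on the density of $(u,y)$.
\end{remark}

\section{Least Squares Analysis}\label{sec:plain}

In this section we remove both the balancing penalty and the injected noise. Let $J=1$ and $(u,y)\sim\mu\otimes\nu$, and suppose that the label $z$ satisfies
\[
|z|\le\Lambda,\qquad\E[z\mid u,y]=\cD G^*(u)(y),\qquad\Var(z\mid u,y)\ge\varsigma^2>0 .
\]
Supervised operator learning is the case $\cD v=v$. Exact labels can be brought into this form by adding $\pm\varsigma$ at random.

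Since $W=0$ is stationary for every sample, we add a small fixed offset to the trunk:
\[
\tau(y)=\alpha\tau^0(y)+V^\top\phi_2(y).
\]
Here $\tau^0$ consists of any $m$ functions in $\cV$ with $\|\cD\tau^0(y)\|\le1$ whose Gram matrix is at least $\varsigma^2I$. After scaling and decreasing $\varsigma$, any bounded linearly independent family qualifies. At each step we draw a fresh sample and take a gradient step, in all parameters, on
\begin{equation}\label{eq:alg2}
\tfrac12\big(\cD G_\theta(u)(y)-z\big)^2+\tfrac\lambda2\|W\|^2 .
\end{equation}

Define $Q_0:\R^m\to\cV$ by $Q_0x=x^\top\tau^0$, and now put $P=A_1U$ and $Q=\alpha Q_0+A_2V$. With frozen hidden layers, the mean of \eqref{eq:alg2} is, up to a constant,
\[
F_\alpha(W)=\tfrac12\|PQ^\top-G^*\|^2+\tfrac\lambda2\|W\|^2 .
\]
Weight decay balances $U$ against $V$, but it does not balance $P$ against $Q$. The first lemma overcomes this by using the regularity of $G^*$ at two scales. Put
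\[
\Theta(t)=\big(t+\cR_{G^*}(t)\big)^{1/2},\qquad e_\lambda=\Theta\big(\Theta(\sqrt\lambda)\big).
\]
By Lemma \ref{lem:features}, $e_\lambda\to0$ as $\lambda\to0$.

\begin{lemma}\label{lem:plainland}
If $F_0(W)\le F_0(0)+2$, $\|\nabla F_0(W)\|\le\lambda^2$ and $\nabla^2F_0(W)\succeq-\lambda^2I$, then
\[
F_0(W)\le\tfrac12\sum_{k>m}s_k^2+Cme_\lambda .
\]
\end{lemma}

Label noise excites only those directions that change the prediction. The second lemma shows that, thanks to the offset, every sufficiently unstable eigenvector does so.

\begin{lemma}\label{lem:noise}
Let $\alpha\in(0,1)$ and $F_\alpha(W)\le F_\alpha(0)+1$. Let $(\dot U,\dot V)$ be a unit eigenvector of $\nabla^2F_\alpha(W)$ with eigenvalue at most $-\lambda^2/2$, and put $E=A_1\dot UQ^\top+P(A_2\dot V)^\top$. Then
\[
\|E\|+\|\nabla F_\alpha(W)\|\ge\alpha\varsigma\lambda^C .
\]
\end{lemma}

\begin{theorem}\label{thm:plain}
Let $m\ge1$ and $\lambda,\epsilon,\delta\in(0,1/2)$. There is a constant $C$ such that, if
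\[
0<\alpha\le\lambda^C,\qquad\eta\le(\alpha\varsigma\epsilon\delta/m)^C,\qquad T=\lceil\eta^{-7/4}\rceil,\qquad p\ge\max(q,\eta^{-C}),
\]
then with probability at least $1-\delta$, $T$ steps of SGD on \eqref{eq:alg2} give
\[
\sum_{k>m}s_k^2\le\|G_{\theta_T}-G^*\|^2\le\sum_{k>m}s_k^2+Cme_\lambda+\epsilon .
\]
In particular, the test error can be brought arbitrarily close to the lower bound for every bounded $G^*$. If $\cR_{G^*}(t)\le Bt^\omega$ with $B\ge1$, an excess of $2\epsilon$ is reached with $T$ and $p/q$ at most $(mB/\varsigma\epsilon\delta)^{C/\omega^2}$.
\end{theorem}

\begin{remark}
Since $G_{\theta_T}(u)$ lies in the span of the trunk functions, the same upper bound holds for the mean squared distance from $G^*(u)$ to that span. Thus the trunk learns a nearly optimal POD space, although no singular value decomposition is computed and each input function is observed at only one point.
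\end{remark}

\begin{remark}
The theorem also bounds the training error. Take $\mu$ and $\nu$ uniform on the training inputs and query points. Then $\cR_{G^*}(t)\le Ct/\lambda_0$, where $\lambda_0>0$ is the least eigenvalue of $\Sigma_1$ and $\Sigma_2$. In contrast with \cite{xlh}, the over-parameterization is placed in the hidden layers, and $m$ need not grow with the sample size.
\end{remark}

\section{Physics-Informed Neural Operators}

Suppose first that the input enters only the source and boundary data of a fixed linear second-order equation. Let $\cD$ be the differential operator at interior points and the identity at boundary points. The residual loss then has $\kappa=1$. This covers the parabolic operator considered in \cite{xlh}.

If the input enters the coefficients, the best low-rank model is in general no longer a truncated singular value decomposition, but Theorem \ref{thm:general} still applies. For instance, Condition \ref{cond:convex} holds in $H^1$, after scaling, for the Ritz energy of the Neumann problem $-\nabla\cdot(a_u\nabla v)+n(v)=g$. It suffices that $a_u$ and $n'$ lie between positive constants, that $n''$ is continuous and bounded, and that $g$ is bounded.

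We now verify the regularity assumption for a standard example. Let $\Gamma$ be a smooth domain in the unit ball of $\R^d$, and let $\nu$ be uniform on $\Gamma$. Consider the Darcy problem with absorption
\begin{equation}\label{eq:darcy}
-\nabla\cdot(a_u\nabla v)+v=g\ \text{ in }\Gamma,\qquad\partial_nv=0\ \text{ on }\partial\Gamma,\qquad a_u=1+\sum_{j=1}^qu_ja_j .
\end{equation}
We assume that, pointwise on $\Gamma$,
\[
|g|\le1,\qquad\sum_ja_j^2\le\vartheta^2<1,\qquad\sum_j\|\nabla a_j\|^2\le\Lambda^2 .
\]
The middle inequality says exactly that \eqref{eq:darcy} is uniformly elliptic for $\|u\|\le1$. The law $\mu$ on this ball is arbitrary. We take $\cD v=(v,\nabla v)$, so that $\cV=H^1(\Gamma)$ with the measure $\nu$, and
\[
\ell=\frac1{1-\vartheta}\Big(\tfrac12a_u(y)\|\nabla v(y)\|^2+\tfrac12v(y)^2-g(y)v(y)\Big).
\]
Then $G^*$ is the solution operator of \eqref{eq:darcy}, and Condition \ref{cond:convex} holds with $\kappa=(1+\vartheta)/(1-\vartheta)$ after enlarging $\Lambda$. We use a ReLU branch and a $\sigma_3$ trunk, each with one hidden layer. In the next two statements the constants depend only on $\Gamma$, $\vartheta$ and $\Lambda$.

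\begin{lemma}\label{lem:darcy}
The solution operator of \eqref{eq:darcy} satisfies $\cR_{G^*}(t)\le Ct^c$ for $t\in(0,1)$.
\end{lemma}

\begin{theorem}\label{thm:darcy}
Let $r\ge1$ be an integer, let $m\ge(2\kappa-1)^2r$, and let $\epsilon,\delta\in(0,1/2)$. There are choices of $\lambda$, $\eta$ and $T\le(m/\epsilon\delta)^C$ with the following property. For every $p\ge\max\{q,(m/\epsilon\delta)^C\}$, with probability at least $1-\delta$, SGD on \eqref{eq:alg1} gives
\[
\E_{u\sim\mu}\|G_{\theta_T}(u)-G^*(u)\|_{H^1}^2\le\kappa\sum_{k>r}s_k^2+\epsilon .
\]
\end{theorem}

\begin{remark}
By \eqref{eq:lower}, the trained network matches every network of latent dimension $r$, up to constant factors in the error and in the dimension. Greedy reduced basis methods have guarantees of a similar type \cite{binev}, but they compute solutions of the PDE, and SGD on \eqref{eq:alg1} uses none. The number of steps does not depend on $q$. Moreover, the proof of Lemma \ref{lem:darcy} approximates $G^*$ within $C\vartheta^n$ by a polynomial of degree $n$ in $u$, whose rank is at most $\binom{n+q}{q}$. So for fixed $q$, accuracy $\epsilon$ is reached with $m=O(\log^q(1/\epsilon))$.
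\end{remark}

\section{Conclusion and Future Work}

We have shown that stochastic gradient training of a DeepONet attains the spectral lower bound for least squares, and loses only a constant factor in the latent dimension for general convex objectives. The cost is polynomial under a source condition. The exponents are large and we have not optimized them, so sharp statistical rates remain open. Our analysis starts the output layers at zero and keeps the hidden layers near their initialization; the basis is learned in the output layers. It would be interesting to allow larger motion of the hidden layers, to remove the balancing penalty from Theorem \ref{thm:darcy}, and to treat nonconvex residual losses.

\clearpage
\section*{Appendix}

Before the proofs we record three facts. First, $\|A_i\|_{\op}\le C$ by Lemma \ref{lem:features}(ii). Second, Lemma \ref{lem:features}(i) gives $K_i+2t\succeq\Sigma_i+t$ for $t\ge\lambda$, and hence
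\begin{equation}\label{eq:mono}
(K_i+2t)^{-1}\preceq(\Sigma_i+t)^{-1}\qquad(t\ge\lambda).
\end{equation}
Third, for a bounded operator $A$ between Hilbert spaces,
\begin{equation}\label{eq:ridge}
\min_w\big\{\|Aw-h\|^2+t\|w\|^2\big\}=\langle h,t(AA^\top+t)^{-1}h\rangle .
\end{equation}

\section{Proof of Convex Objective Analysis}

\subsection{Proof of Lemma \ref{lem:features}}

\begin{proof}
The first claim follows from the spectral theorem once $\Sigma_1$ and $\Sigma_2$ are injective. We use \cite[Theorems 3.1 and 4.1]{pinkus}: if $\sigma\in C^k(\R)$ is not a polynomial, then the functions $\sigma(w^\top x+b)$ span a dense subspace of $C^k$ on compact sets. For one hidden layer, an element of the kernel of $\Sigma_i$ is orthogonal to almost all of these functions, and by continuity to all of them. So it vanishes.

For deeper networks, suppose that the integral operator of $\Sigma^{l-1}$ is injective on $L^2(\mu)$. Then the Gaussian process $g$ defining $\Sigma^l$ has full support in $L^2(\mu)$. If $h$ is in the kernel of $\Sigma^l$, continuity gives $\int h\,\sigma(g)\,d\mu=0$ for every $g\in L^2(\mu)$. Comparing a two-valued $g$ with a constant one shows that $h$ has integral zero on every measurable set. So $h=0$. The same argument applies to $\nu$.

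We turn to (ii) for a Lipschitz activation. With probability at least $1-Ce^{-cp}$, all initial weights satisfy $\|\tilde W^l\|_{\op}\le3\sqrt p$ and $\|b^l\|\le2\sqrt p$. Within distance $1$ of the initialization, induction then gives $\|h^l\|\le C\sqrt p$. For a parameter variation of norm one, the chain rule gives $\|\dot h^1\|\le C$ and
\[
\|\dot h^l\|\le C\big(1+p^{-1/2}\|h^{l-1}\|+p^{-1/2}\|\tilde W^l\|_{\op}\|\dot h^{l-1}\|\big)\le C .
\]
The same recursion bounds difference quotients. Dividing by $\sqrt p$ proves (ii).

For (i), fix $x,x'$. Let $S^l$ be the $2\times2$ Gram matrix of $p^{-1/2}h^l$ at these points, let $S^0$ be the Gram matrix of the points, and let $\bar S^l$ be the corresponding matrix of $\Sigma^l$. Given the earlier layers, $S^l$ is an average of $p$ independent matrices with standard deviation at most $C(1+\|S^{l-1}\|)$ and mean $\mathcal F(S^{l-1})$. Here $\mathcal F(S)=\E\,\sigma(z)\sigma(z)^\top$ for $z\sim\mathcal N(0,S+\mathbf 1\mathbf 1^\top)$. In particular $\E\|S^l\|\le C$. Coupling the Gaussians through matrix square roots, which are $\frac12$-H\"older, gives
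\[
\|\mathcal F(S)-\mathcal F(S')\|\le C(1+\|S\|+\|S'\|)^{1/2}\|S-S'\|^{1/2}.
\]
By Cauchy--Schwarz, $\E\|S^l-\bar S^l\|\le Cp^{-1/2}+C(\E\|S^{l-1}-\bar S^{l-1}\|)^{1/2}$. Since $S^0=\bar S^0$, we get $\E\|S^L-\bar S^L\|\le Cp^{-c}$. On the event in (ii) both kernels are bounded, so $\|K_i-\Sigma_i\|^2$ is at most $C$ times the integral of $\|S^L-\bar S^L\|$ over $(x,x')$. Markov's inequality proves (i).

For the $\sigma_3$ trunk, let $n_j=2+\|w_j\|+|b_j|$ at initialization. Row $j$ of $\cD\phi_2(y)$ depends only on $(w_j,b_j)$. Its norm is at most $Cp^{-1/2}n_j^3$, and its Lipschitz constant and derivative are at most $Cp^{-1/2}n_j^2$. With probability at least $1-C/p$ we have $\sum_jn_j^6\le Cp$ and $\max_jn_j^2\le p^{1/6}$, which gives (ii). Finally, $K_2$ is an average of $p$ independent operators with mean $\Sigma_2$, so $\E\|K_2-\Sigma_2\|^2\le C/p$. This gives (i).
\end{proof}

\subsection{Proof of Lemma \ref{lem:sgd}}

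\begin{proof}
In this proof $a\lesssim b$ means $a\le H^Cb$ with an absolute constant $C$, and we use freely that $\eta$ is smaller than a large power of $1/H$. Let $g_t=\nabla\hat f_t(x_t)-\nabla f(x_t)$. These are martingale differences of norm at most $2H$, and each step has length at most $2H\eta$. Taylor's formula gives
\[
f(x_{t+1})\le f(x_t)-\eta\|\nabla f(x_t)\|^2-\eta\langle\nabla f(x_t),g_t\rangle+3H^3\eta^2 .
\]
Since $\eta^2T\le2\eta^{1/4}$, summation and Doob's inequality yield
\begin{equation}\label{eq:budget}
\eta\sum_{t<T}\E\|\nabla f(x_t)\|^2\lesssim1,\qquad
\E\max_{s\le t\le T}\big(f(x_t)-f(x_s)\big)\lesssim\eta^{1/8}.
\end{equation}

Put $\mathcal L=\log(1/\eta)$ and divide time into blocks of length $n=\lceil2H\mathcal L/\eta\rceil$. Call a block \emph{active} if its starting point $x$ satisfies $f^\circ<f(x)\le f(0)+1$. We claim that, conditionally on the past, an active block satisfies
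\begin{equation}\label{eq:block}
Y:=\eta\sum_{t\text{ in the block}}\E\|\nabla f(x_t)\|^2\gtrsim\sqrt\eta/\mathcal L .
\end{equation}
Number the steps of the block from $0$. For $t\le n_1:=\lfloor1/(4H^3\eta)\rfloor$ we have $\|x_t-x\|\le1/(2H^2)$. If $\|\nabla f(x)\|>1/H$, then $\|\nabla f(x_t)\|\ge1/(2H)$ for these $t$, and $Y\gtrsim1$.

Otherwise let $v$ be given by Condition \ref{cond:saddle}, with eigenvalue $-\gamma$ and $\gamma\in[1/H,H]$. Put
\[
\rho=1+\eta\gamma,\qquad a_t=\langle v,x_t-x\rangle-\gamma^{-1}\langle v,\nabla f(x)\rangle,\qquad S=\max_{t\le n}\E\|x_t-x\|^2 .
\]
Expanding $\nabla f$ at $x$ gives
\[
\big|a_{t+1}-\rho a_t+\eta\langle v,g_t\rangle\big|\le\eta\big(H\|x_t-x\|^2+\eta\big).
\]
Multiply by $\rho^{-t-1}$ and sum over $t<n$. Since $\rho^{-n}\le\eta$, $|a_n|\lesssim\mathcal L$ and $\eta\sum_t\rho^{-t-1}\le H$, we obtain
\begin{equation}\label{eq:unstable}
\E|a_0-Z|\lesssim S+\eta\mathcal L,\qquad\text{where }Z=\eta\sum_{t<n}\rho^{-t-1}\langle v,g_t\rangle .
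\end{equation}

The standard deviation of $\langle v,\nabla\hat f(\cdot)\rangle$ is $H$-Lipschitz. So for $t\le n_1$ the conditional standard deviation of $\langle v,g_t\rangle$ is at least $1/(2H)$, and also $\rho^{-t-1}\ge1/2$. Hence $\E Z^2\gtrsim\eta$. The increments of $Z$ are bounded by $2H\eta\rho^{-t-1}$, and the squares of these bounds sum to at most $2H^3\eta$. By Azuma's inequality, $\E Z^4\lesssim\eta^2$. H\"older's inequality now gives
\[
\E|Z|\ge(\E Z^2)^{3/2}(\E Z^4)^{-1/2}\gtrsim\sqrt\eta .
\]
Since $\E Z=0$, we have $\E|a_0-Z|\ge\max(|a_0|,\E|Z|-|a_0|)\ge\frac12\E|Z|$. So \eqref{eq:unstable} implies $S\gtrsim\sqrt\eta$. On the other hand, splitting $x_t-x$ into its drift, noise and error terms gives $S\lesssim\mathcal LY+\eta\mathcal L$. This proves \eqref{eq:block}.

By \eqref{eq:budget} and \eqref{eq:block}, the expected number of active complete blocks is $\lesssim\eta^{-1/2}\mathcal L$. The number of complete blocks is $\gtrsim\eta^{-3/4}/\mathcal L$. So all of them are active with probability $\lesssim\eta^{1/4}\mathcal L^2$. Also, the maximum in \eqref{eq:budget} exceeds $\epsilon$ with probability $\lesssim\eta^{1/8}/\epsilon$. For large $C_0$ these probabilities sum to at most $\delta$. Outside the two events, $f(x_t)\le f(0)+\epsilon$ for all $t\le T$, so some block starts with $f\le f^\circ$. Then $f(x_T)\le f^\circ+\epsilon$.
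\end{proof}

\subsection{Proof of Lemma \ref{lem:landscape}}

\begin{proof}
Put $\bar\kappa=2\kappa-1$, $A=A_1\oplus A_2$, $X=AW$ and $N=XX^\top$. Thus $N$ acts on $L^2(\mu)\oplus\cV$, and its off-diagonal block is $N_{12}=PQ^\top$. On self-adjoint Hilbert--Schmidt operators define
\[
\Psi(N)=\cE(N_{12})-\tfrac12\|N_{12}\|^2+\tfrac18\|N\|^2 .
\]
Since $\|P^\top P-Q^\top Q\|^2=\|N\|^2-4\|N_{12}\|^2$, we have $f(W)=\Psi(N)+\frac\lambda2\|W\|^2$. Condition \ref{cond:convex} and the inequality $2\|E_{12}\|^2\le\|E\|^2$ give
\[
\tfrac14\|E\|^2\le\nabla^2\Psi[E,E]\le\tfrac{\bar\kappa}4\|E\|^2 .
\]
Let $S=2A^\top\nabla\Psi(N)A+\lambda I$. Then $\nabla f(W)=SW$, and
\begin{equation}\label{eq:hess}
\nabla^2f(W)[\Delta,\Delta]=\langle\Delta,S\Delta\rangle+\nabla^2\Psi(N)[E,E],\qquad E=A\Delta X^\top+X(A\Delta)^\top .
\end{equation}

Let $W'\in\R^{2p\times r}$ attain $f_r$, and define $X'$ and $N'$ from it. Both $\|W\|$ and $\|W'\|$ are at most $C\lambda^{-1/2}$. By the strong convexity of $\Psi$,
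\begin{equation}\label{eq:sc}
f_r-f(W)\ge\tfrac12\langle W',SW'\rangle+\tfrac18\|N-N'\|^2-\tfrac12\gamma\|W\| .
\end{equation}
Let $n_1\ge\dots\ge n_m=:s$ be the eigenvalues of $X^\top X$, and let $x$ be a unit eigenvector for $s$. Taking $\Delta=wx^\top$ in \eqref{eq:hess} gives, for every $w\in\R^{2p}$,
\begin{equation}\label{eq:test}
w^\top Sw\ge-\gamma\|w\|^2-\tfrac{\bar\kappa}2\big(s\|Aw\|^2+\langle Aw,Xx\rangle^2\big).
\end{equation}
If $s\le\sqrt\gamma$, we apply \eqref{eq:test} to the columns of $W'$. This gives $\langle W',SW'\rangle\ge-C\lambda^{-1}\sqrt\gamma$, and the lemma follows from \eqref{eq:sc}.

Now let $s>\sqrt\gamma$, and let $\Pi$ project onto the range of $X$. Put
\[
Y=(X^\top X)^{-1}X^\top X',\qquad W''=W'-WY .
\]
Then $AW''=\Pi^\perp X'$, $\|Y\|\le C\lambda^{-1/2}\gamma^{-1/4}$ and $\|W''\|\le C\lambda^{-1}\gamma^{-1/4}$. We have
\[
\langle W',SW'\rangle=\langle W'',SW''\rangle+\langle W'+W'',SWY\rangle .
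\]
We bound the last term using $\|SW\|\le\gamma$, and apply \eqref{eq:test} to the columns of $W''$, for which $\langle Aw,Xx\rangle=0$. This gives
\[
\langle W',SW'\rangle\ge-\tfrac{\bar\kappa}2s\tr(\Pi^\perp N')-C\lambda^{-2}\sqrt\gamma .
\]
By \eqref{eq:sc}, it remains to prove
\begin{equation}\label{eq:rank}
\|N-N'\|^2-2\bar\kappa s\tr(\Pi^\perp N')\ge0 .
\end{equation}
Let $n_1'\ge\dots\ge n_r'$ be the leading eigenvalues of $N'$. Since $N+\bar\kappa s\Pi^\perp\preceq\bar\kappa sI+(N-\bar\kappa sI)_+$, von Neumann's trace inequality gives
\[
\tr\big(N'(N+\bar\kappa s\Pi^\perp)\big)\le\sum_{k\le r}n_k'\max(n_k,\bar\kappa s).
\]
Completing the square in each $n_k'$, we see that the left side of \eqref{eq:rank} is at least
\[
\sum_{k\le m}n_k^2-\sum_{k\le r}\max(n_k,\bar\kappa s)^2\ge(m-r)s^2-r(\bar\kappa^2-1)s^2=(m-\bar\kappa^2r)s^2\ge0 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:compare}}

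\begin{proof}
Write $\cR=\cR_M(\lambda)$. Since $f_r\le\cE(0)\le C$, we may assume that $\cE(M)\le\cE(0)$ and $r\cR\le1$. Then $\|M\|\le C$. Let $M=\sum_{k\le r}t_k\varphi_k\psi_k^\top$ be a singular value decomposition, and let $X^\circ$ have columns $\sqrt{t_k}(\varphi_k,\psi_k)$. Then $\Psi(X^\circ X^{\circ\top})=\cE(M)$ and $\|X^\circ\|_{\op}\le C$. The numbers
\[
b_k=\langle\varphi_k,\lambda(\Sigma_1+\lambda)^{-1}\varphi_k\rangle+\langle\psi_k,\lambda(\Sigma_2+\lambda)^{-1}\psi_k\rangle\in[0,2]
\]
satisfy $\sum_kt_k^2b_k=\cR$. By \eqref{eq:ridge} with $t=2\lambda$, \eqref{eq:mono} and Cauchy--Schwarz, there is $W'$ with
\[
\|AW'-X^\circ\|^2+2\lambda\|W'\|^2\le2\sum_kt_kb_k\le2\sqrt{2r\cR}.
\]
Hence $\|AW'W'^\top A^\top-X^\circ X^{\circ\top}\|\le C(r\cR)^{1/4}$. Since $\|X^\circ X^{\circ\top}\|=2\|M\|\le C$ and $\Psi$ is Lipschitz on bounded sets, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}

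\begin{proof}
The event of Lemma \ref{lem:features} has probability at least $1-\delta/2$. Put $f^\circ=f_r+\epsilon/2$ and $\gamma=c\lambda^4\epsilon^2$ with $c$ small. Suppose that $f^\circ<f(W)\le f(0)+1$ and $\|\nabla f(W)\|\le\gamma$. By Lemma \ref{lem:landscape}, the Hessian has a unit eigenvector $v$ with eigenvalue below $-\gamma$. By \eqref{eq:hess} and $\|\nabla\Psi(N)\|\le C/\lambda$,
\[
0>\langle v,Sv\rangle\ge\lambda-C\lambda^{-1}\|Av\|^2 ,
\]
so $\|Av\|^2\ge c\lambda^2$. Conditioning on everything except the signs $\zeta,\zeta'$ shows that the stochastic gradient has variance at least $\|Av\|^2$ in the direction $v$. Thus Condition \ref{cond:saddle} holds with $H=(\lambda\epsilon)^{-C}$. Lemma \ref{lem:transfer} below, with $\epsilon/2$ and $\delta/2$, and Lemma \ref{lem:compare} finish the proof.
\end{proof}

\section{Proof of Least Squares Analysis}

In this section $M=PQ^\top$ and $R=G^*-M$. For a direction $\Delta=(\dot U,\dot V)$ we write $\dot P=A_1\dot U$, $\dot Q=A_2\dot V$ and $E=\dot PQ^\top+P\dot Q^\top$. Then
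\begin{gather}
\nabla_UF_\alpha=\lambda U-A_1^\top RQ,\qquad\nabla_VF_\alpha=\lambda V-A_2^\top R^\top P,\label{eq:grad2}\\
\nabla^2F_\alpha[\Delta,\Delta]=\|E\|^2-2\langle R,\dot P\dot Q^\top\rangle+\lambda\|\Delta\|^2 .\label{eq:hess2}
\end{gather}
On the sublevel sets that we consider, $\|R\|$ and $\|M\|$ are at most $C$, and $\|W\|\le C\lambda^{-1/2}$.

\subsection{Proof of Lemma \ref{lem:plainland}}

\begin{proof}
Write $e=e_\lambda$. We may assume that $e\le1$, since $F_0(W)\le C$.

\emph{Step 1: the residual is regular.} For $t\ge\lambda$, let $\Pi_i$ and $\tilde\Pi_i$ be the spectral projections of $A_iA_i^\top$ and $A_i^\top A_i$ for $[t,\infty)$. They satisfy $A_i\tilde\Pi_i=\Pi_iA_i$. Since $\Pi_1^\perp\preceq3t(K_1+2t)^{-1}$, \eqref{eq:mono} gives $\|\Pi_1^\perp G^*\|^2\le3\cR_{G^*}(t)$. Pairing $\nabla_UF_0$ with $\tilde\Pi_1^\perp U$, we get
\[
\lambda\|\tilde\Pi_1^\perp U\|^2\le\langle\Pi_1^\perp R,\Pi_1^\perp(G^*-R)\rangle+C\lambda^{3/2}\le\tfrac12\|\Pi_1^\perp G^*\|^2-\tfrac12\|\Pi_1^\perp R\|^2+C\lambda .
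\]
The same argument applies to $V$. Therefore
\begin{equation}\label{eq:smooth}
\|\Pi_1^\perp R\|+\|R\Pi_2^\perp\|+\sqrt\lambda\big(\|\tilde\Pi_1^\perp U\|+\|\tilde\Pi_2^\perp V\|\big)\le C\Theta(t).
\end{equation}

\emph{Step 2: the penalty is small.} Let $w=\|W\|_{\op}$. By \eqref{eq:grad2}, both $\lambda U^\top U$ and $\lambda V^\top V$ are within $C\lambda^{3/2}$ of $P^\top RQ$. So $\|U^\top U-V^\top V\|\le C$. From the identity $\|W^\top W\|^2=\|U^\top U-V^\top V\|^2+4\|UV^\top\|^2$, the bound $\|\tilde\Pi_1UV^\top\tilde\Pi_2\|\le\|M\|/t$ and \eqref{eq:smooth}, we obtain
\[
w^2\le C+2\|UV^\top\|\le C\big(1+t^{-1}+w\lambda^{-1/2}\Theta(t)\big).
\]
Taking $t=\sqrt\lambda$ gives $\sqrt\lambda\,w\le C\Theta(\sqrt\lambda)$. For the rest of the proof we use the projections at the coarser scale $t=\Theta(\sqrt\lambda)$. Then
\begin{equation}\label{eq:scales}
\sqrt\lambda\,w\le Ct,\qquad\lambda^{1/4}\le t\le e^2\le1,\qquad\Theta(t)=e .
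\end{equation}

\emph{Step 3: $R$ and $M$ are almost orthogonal.} By \eqref{eq:grad2}, $\|\Pi_1RQ\|_{\op}\le t^{-1/2}(\lambda w+\lambda^2)$. With \eqref{eq:smooth} and \eqref{eq:scales}, this gives
\[
\|RM^\top\|_{\op}\le\|\Pi_1RQ\|_{\op}\|P\|_{\op}+\|\Pi_1^\perp R\|\|M\|\le Ct^{3/2}+Ce\le Ce .
\]
In the same way, $\|R^\top M\|_{\op}\le Ce$.

\emph{Step 4: we show that $\|R\|_{\op}^2\le s_m(M)^2+Ce$.} Let $\rho=\|\Pi_1R\Pi_2\|_{\op}$. By \eqref{eq:smooth} it suffices to prove this bound for $\rho^2$, and we may assume $\rho>0$. Let $a,b$ be unit left and right singular vectors for $\rho$. We can write $a=A_1\hat a$ and $b=A_2\hat b$ with $\|\hat a\|,\|\hat b\|\le t^{-1/2}$.

Put $\iota=2\lambda/t$, $B_1=(Q^\top Q+\iota I)^{1/2}$ and $B_2=(P^\top P+\iota I)^{1/2}$. Let $s$ be the least singular value of $B_2B_1$. The singular values of $(P^\top P)^{1/2}(Q^\top Q)^{1/2}$ are $s_1(M),\dots,s_m(M)$, so by \eqref{eq:scales},
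\begin{equation}\label{eq:s}
s\le s_m(M)+C(\sqrt\iota\,w+\iota)\le s_m(M)+Ce .
\end{equation}
Choose unit vectors $z_1,z_2$ with $z_1^\top B_1^{-1}B_2^{-1}z_2=1/s$, and let $x_i=\sqrt s\,B_i^{-1}z_i$. Then $x_1^\top x_2=1$ and $\|B_ix_i\|^2=s$. We apply \eqref{eq:hess2} to $\Delta=(\hat ax_1^\top,\hat bx_2^\top)$. The assumed lower bound on the Hessian gives
\begin{equation}\label{eq:rho}
2\rho\le\|B_1x_1\|^2+\|B_2x_2\|^2+2\langle a,Px_2\rangle\langle b,Qx_1\rangle\le2s+2\sqrt s\,|\langle a,Px_2\rangle| .
\end{equation}
Now $\rho a=Rb-\Pi_1^\perp Rb$, $\|Px_2\|\le\sqrt s$ and $\|x_2\|\le\sqrt{s/\iota}$. By \eqref{eq:grad2}, \eqref{eq:smooth} and \eqref{eq:scales},
\[
\rho\,|\langle a,Px_2\rangle|\le|\hat b^\top A_2^\top R^\top Px_2|+Ce\sqrt s\le t^{-1/2}(\lambda w+\lambda^2)\sqrt{s/\iota}+Ce\sqrt s\le Ce\sqrt s .
\]
So \eqref{eq:rho} gives $\rho^2\le\rho s+Ces$, and hence $\rho^2\le s^2+Ce$. The claim follows from \eqref{eq:s}.

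\emph{Step 5: conclusion.} Let $\mathcal B=[M\ \ R]$. By Step 3, in operator norm, $G^*G^{*\top}$ is within $Ce$ of $\mathcal B\mathcal B^\top$, and $\mathcal B^\top\mathcal B$ is within $Ce$ of $\mathrm{diag}(M^\top M,R^\top R)$. By Weyl's inequality and Step 4, for $k\le m$,
\[
s_k^2\le\max\big(s_k(M)^2,\|R\|_{\op}^2\big)+Ce\le s_k(M)^2+Ce .
\]
Also $|\langle R,M\rangle|\le m\|RM^\top\|_{\op}\le Cme$. Therefore
\[
\|R\|^2=\|G^*\|^2-\|M\|^2-2\langle R,M\rangle\le\sum_{k>m}s_k^2+Cme .
\]
Finally, $\lambda\|W\|^2\le m\lambda w^2\le Cme$ by \eqref{eq:scales}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:noise}}

\begin{proof}
Let the eigenvalue be $-\gamma$, and put $\lambda'=\lambda+\gamma$. We write $Y\approx Y'$ if $\|Y-Y'\|\le\lambda^{-C}(\|E\|+\|\nabla F_\alpha(W)\|)$. Applying $A_1$ and $A_2$ to \eqref{eq:grad2} and to the eigenvalue equation gives
\[
\lambda P\approx K_1RQ,\qquad\lambda(Q-\alpha Q_0)\approx K_2R^\top P,\qquad\lambda'\dot P\approx K_1R\dot Q,\qquad\lambda'\dot Q\approx K_2R^\top\dot P .
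\]
By the first and third relations,
\[
0\approx K_1RE^\top=K_1RQ\dot P^\top+K_1R\dot QP^\top\approx\lambda P\dot P^\top+\lambda'\dot PP^\top .
\]
The operators $P\dot P^\top$ and $\dot PP^\top$ have the same norm, and $\lambda'-\lambda\ge\lambda^2/2$. Hence $\dot PP^\top\approx0$. The fourth relation now gives $\dot QP^\top\approx0$, and so $\dot PQ^\top=E-P\dot Q^\top\approx0$. The second relation gives $\dot P(Q-\alpha Q_0)^\top\approx0$. Subtracting, we find $\alpha\dot PQ_0^\top\approx0$. Since $Q_0^\top Q_0\succeq\varsigma^2I$, this means that
\[
\alpha\varsigma\|\dot P\|\le\lambda^{-C}\big(\|E\|+\|\nabla F_\alpha(W)\|\big).
\]
Finally, \eqref{eq:hess2} gives $0>\lambda-2\|R\|\|\dot P\|\|\dot Q\|$, so $\|\dot P\|\ge c\lambda$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:plain}}

\begin{proof}
The lower bound is \eqref{eq:lower}. The event of Lemma \ref{lem:features} has probability at least $1-\delta/2$. For $\|W\|\le C\lambda^{-1/2}$, the function $F_\alpha-F_0$ and its first two derivatives are bounded by $C\alpha\lambda^{-3/2}\le\lambda^2/2$. Put $f^\circ=\frac12\sum_{k>m}s_k^2+Cme_\lambda$ with $C$ large.

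Suppose that $f^\circ<F_\alpha(W)\le F_\alpha(0)+1$ and $\|\nabla F_\alpha(W)\|\le\frac12\min(\lambda^2,\alpha\varsigma\lambda^C)$. By Lemma \ref{lem:plainland}, $\nabla^2F_0(W)$ has an eigenvalue below $-\lambda^2$. So $\nabla^2F_\alpha(W)$ has an eigenvalue below $-\lambda^2/2$. By Lemma \ref{lem:noise}, a corresponding unit eigenvector satisfies $\|E\|\ge\frac12\alpha\varsigma\lambda^C$. In this direction the stochastic gradient equals $(\cD M(u)(y)-z)\,\cD E(u)(y)$ plus a constant. Conditioning on $(u,y)$ shows that its variance is at least $\varsigma^2\|E\|^2$.

Thus Condition \ref{cond:saddle} holds with $H=(\alpha\varsigma)^{-C}$, and Lemma \ref{lem:transfer}, with $\epsilon/2$ and $\delta/2$, gives the upper bound. Under the source condition, $\Theta(t)\le\sqrt{2B}\,t^{\omega/2}$ for $t\le1$. So $\lambda=(\epsilon/mB)^{C/\omega^2}$ ensures $Cme_\lambda\le\epsilon$. Taking $\alpha$ and $\eta$ as large as allowed gives the stated cost.
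\end{proof}

\section{Proof of Physics-Informed Results}

\subsection{Proof of Lemma \ref{lem:darcy}}

\begin{proof}
For one hidden layer we have $\Sigma_i=\mathcal J\mathcal J^\top$, where $\mathcal J\varpi(x)=\E[\varpi(w,b)\sigma(w^\top x+b)]$ and $\varpi$ is square integrable for the Gaussian measure. By \eqref{eq:ridge}, each term of $\cR_{G^*}$ can be bounded by exhibiting a suitable $\varpi$.

\emph{The trunk variable.} We use a ridge function representation, as in \cite{bach}. The coefficients $a_u$ are uniformly elliptic and uniformly Lipschitz, so elliptic regularity \cite[Chapter 2]{grisvard} gives $\|G^*(u)\|_{H^2(\Gamma)}\le C$. Extend $G^*(u)$ to a function $v$ supported in a fixed ball with $\|v\|_{H^2(\R^d)}\le C$. Let $v_N$ be its part with frequencies at most $N\ge1$. Then $\|v-v_N\|_{H^1}\le C/N$.

Since the Fourier transform of $v$ is bounded by $C$, polar coordinates give
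\[
v_N(y)=\int_{S^{d-1}}h_e(e^\top y)\,de,\qquad\|h_e\|_{C^4(\R)}\le CN^{d+4}.
\]
As $\|y\|\le1$, we may multiply $h_e$ by a fixed cutoff and assume that it is supported in $[-2,2]$. For every $\rho\in[1,2]$, Taylor's formula gives
\[
h_e(e^\top y)=\frac1{6\rho^3}\int_{-2}^2h_e^{(4)}(s)\,\sigma_3(\rho e^\top y-\rho s)\,ds .
\]
Average over $\rho$ and substitute $(w,b)=(\rho e,-\rho s)$. On the resulting compact set the Jacobian and the Gaussian density are bounded above and below. So $v_N=\mathcal J\varpi$ on $\Gamma$ with $|\varpi|\le CN^{d+4}$. The trunk term of $\cR_{G^*}(t)$ is therefore at most $C(N^{-2}+tN^{2d+8})$, which is at most $Ct^{1/(d+5)}$ for a suitable $N$.

\emph{The branch variable.} Define $\mathcal A_j$ on $\cV$ by $\langle\mathcal A_jv,v'\rangle=\int a_j\nabla v\cdot\nabla v'\,d\nu$. In the spirit of \cite{bcm}, the pointwise assumption gives
\[
\sum_j\|\mathcal A_jv\|^2\le\int\sum_ja_j^2\|\nabla v\|^2d\nu\le\vartheta^2\|v\|^2 .
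\]
The weak form of \eqref{eq:darcy} is $(I+\sum_ju_j\mathcal A_j)G^*(u)=G^*(0)$, and $\|G^*(0)\|\le1$. The Neumann series gives $G^*(u)=\sum_{k\ge0}T_k[u^{\otimes k}]$, where $T_k$ is the symmetrization of the $\cV$-valued tensor with entries $(-1)^k\mathcal A_{j_1}\cdots\mathcal A_{j_k}G^*(0)$. Its Hilbert--Schmidt norm is at most $\vartheta^k$. So truncation at degree $n\ge1$ causes an error of at most $C\vartheta^n$.

Let $I_k(w)$ be the contraction of $T_k$ with the Hermite tensor of order $k$ in $w\sim\mathcal N(0,I_q)$. Gaussian integration by parts gives
\[
\E\|I_k(w)\|^2=k!\,\|T_k\|^2\le k!,\qquad\E\big[I_k(w)(w^\top u)^k\big]=k!\,T_k[u^{\otimes k}].
\]
The truncated series therefore equals $\E\,h_w(w^\top u)$, where $h_w(x)=\sum_{k\le n}I_k(w)x^k/k!$.

Put $N=\sqrt{24n}$. Let $\chi:\R\to[0,1]$ equal $1$ on $[-N,N]$ and vanish outside $[-N-1,N+1]$, with $\|\chi\|_{C^2}\le C$. Let $Z\sim\mathcal N(0,1)$, so that $\E Z^{4k}\le(4k)^{2k}$. By H\"older's inequality, replacing $h_w$ by $\chi h_w$ changes the expectation by at most
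\[
\sum_{k\le n}\frac{(\E Z^{4k})^{1/4}}{\sqrt{k!}}\,\mathbb P(|Z|>N)^{1/4}\le C4^ne^{-N^2/8}\le Ce^{-n}.
\]
For the ReLU we have $(\chi h_w)(x)=\int(\chi h_w)''(-b)\sigma(x+b)\,db$. So the modified expectation equals $\mathcal J\varpi(u)$, with the $\cV$-valued function
\[
\varpi(w,b)=\sqrt{2\pi}\,e^{b^2/2}(\chi h_w)''(-b).
\]
It vanishes for $|b|>N+1$, and
\[
\|\varpi\|\le Ce^{(N+1)^2/2}\sum_{k\ge0}\frac{(k+1)^2(N+1)^k}{\sqrt{k!}}\le e^{Cn}.
\]
The branch term of $\cR_{G^*}(t)$ is thus at most $C(\vartheta^{2n}+e^{-2n}+te^{Cn})$. Taking $n=\lceil c\log(1/t)\rceil$ makes this at most $Ct^c$. None of these constants depends on $q$ or $\mu$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:darcy}}

\begin{proof}
Let $M$ be the rank-$r$ truncation of the singular value decomposition of $G^*$. By \eqref{eq:equiv} and Lemma \ref{lem:darcy}, $\cE(M)\le\frac\kappa2\sum_{k>r}s_k^2$ and $\cR_M(\lambda)\le C\lambda^c$. Choose $\lambda=(\epsilon/m)^C$, so that the regularity term in Theorem \ref{thm:general} is at most $\epsilon/4$. Apply that theorem with $\epsilon/4$ and the largest allowed $\eta$, and use the lower bound in \eqref{eq:equiv}.
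\end{proof}

\section{Auxiliary Lemma}

The last lemma passes from frozen to trained hidden layers. For either \eqref{eq:alg1} or \eqref{eq:alg2}, let $\hat f(W)$ be the sample loss with the hidden layers frozen at initialization. We shift it by a constant so that its mean $f$ is \eqref{eq:f} or $F_\alpha$, respectively.

\begin{lemma}\label{lem:transfer}
Suppose that $\hat f$ satisfies Condition \ref{cond:saddle}. If $\eta\le(\lambda\epsilon\delta/mH)^C$, $T=\lceil\eta^{-7/4}\rceil$ and $p\ge\eta^{-C}$, then SGD in all parameters satisfies $\cE(G_{\theta_T})\le f^\circ+\epsilon$ with probability at least $1-\delta$ over the samples.
\end{lemma}

\begin{proof}
Put $\varrho^2=2(f(0)+2)/\lambda\le C/\lambda$. Let $\pi$ be a smooth radial map that is the identity on the ball of radius $\varrho$ and sends its complement into $\{\varrho\le\|W\|\le2\varrho\}$. We can choose it with its first three derivatives bounded by an absolute constant. Since $f(W)\ge\frac\lambda2\|W\|^2$, we have $f\circ\pi\ge f(0)+2$ outside the open ball. So $\hat f\circ\pi$ also satisfies Condition \ref{cond:saddle}. By Lemma \ref{lem:features}(ii) and Condition \ref{cond:convex}, its first three derivatives are bounded by $(m/\lambda)^C$. We enlarge $H$ accordingly.

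Suppose that $\|W\|<\varrho$ and that the hidden parameters are within distance $1$ of their initial values. Apart from the weight decay, the sample loss is a function of $\beta$ and $\cD\tau$ at no more than three points each. On the relevant range, the first two derivatives of this function are at most $(m/\lambda)^C$. By Lemma \ref{lem:features}(ii), each of the following is then at most $(m/\lambda)^Cp^{-1/3}\le\eta$:
\begin{itemize}
\item the norm of the stochastic gradient in the hidden parameters;
\item the distance between the stochastic gradient in $W$ and $\nabla\hat f(W)$;
\item the difference between $\cE(G_\theta)$ and $\cE(PQ^\top)$.
\end{itemize}

Let $t_*$ be the first time at which $\|W_t\|\ge\varrho$. By induction, up to time $\min(t_*,T)$ the hidden parameters move by at most $\eta^2T\le1$. Up to that time, $W_t$ therefore follows the recursion of Lemma \ref{lem:sgd} for $\hat f\circ\pi$. Continue this recursion after $t_*$ with $e_t=0$, and apply Lemma \ref{lem:sgd} with $\epsilon/2$. On the resulting event, $f\circ\pi$ stays below $f(0)+1$, so $t_*>T$. Hence
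\[
\cE(G_{\theta_T})\le f(W_T)+\eta\le f^\circ+\epsilon .\qedhere
\]
\end{proof}

\end{document}
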